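\documentclass{article}
\usepackage[width=17cm,height=22cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\vol}{\mathrm{vol}}

\title{Learning from self-selected networked examples in a $k$-partite graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of learning from networked examples assumes that the network is formed independently of the features of its vertices. Wang, Ramon and Guo asked how to measure a violation of this assumption and its effect on learning. We answer this for networks obtained from an arbitrary unknown $k$-partite hypergraph by keeping each hyperedge with a probability that is an unknown function, bounded away from zero, of possibly hidden features. Without any model for the labels, the selection bias can be removed as the effective degree grows, provided the degrees of the hypergraph are known or are within a constant factor in each part. On graphs and linear hypergraphs, one measure of dependence determines exactly which families of selection mechanisms allow uniform learning.
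\end{abstract}

\section{Introduction}
In a networked training sample, each example $(\bx_e,y_e)$ belongs to a hyperedge $e$, and its input $\bx_e$ lists the features of the vertices of $e$. Wang, Ramon and Guo \cite{wrg13} bounded the sample error of a weighted learner on every $k$-partite hypergraph. They assumed that the hyperedges occur independently of the features. They noted that this fails for movie ratings when people choose what to watch, and they closed by asking for a measure of such dependence and of its influence on learning.

Consider their movie example. Geography, release dates and advertising decide which movies a person is offered. We call the graph of offers the \emph{exposure network}. It may be sparse, clustered or disconnected, and we do not see it. The person accepts an offer with a probability that depends on her taste and on the movie, and we see only the resulting ratings. We want to predict how a new random person would rate a new random movie.

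Ignoring the selection leaves a bias. Suppose that persons and movies have two equally likely hidden types, and that a person likes exactly the movies of her own type. If she accepts these with probability $3/4$ and the others with probability $1/4$, the observed share of likes tends to $3/4$. The true share is $1/2$.

The usual remedy is to estimate the probability that a pair is observed and to divide by it. Here the learner cannot tell whether an absent pair was declined or never offered, and a cluster in the data may come from taste or from the exposure network. The matrix of observation probabilities is as complicated as the exposure network itself. Completing the rating matrix is not an option either, because we assume nothing about the labels.

In this paper, we show that the bias can be removed nevertheless. We fit the observed losses of a hypothesis by a sum of rank-one terms, charge each term a price that is \emph{concave} in the means of its factors, and average the fit over all tuples of vertices. The dependence is measured by a profile $\delta_W$ of the selection probability $W$. The network enters through an effective degree $D$, which for a graph is the number of edges per vertex. Our results are the following.
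\begin{itemize}
\item If the learner knows only the degrees of the exposure network, its sample error tends to zero as $D\to\infty$, for every $W$ bounded away from zero and every label distribution. No expansion or connectivity is needed, and $D$ may grow arbitrarily slowly with the number of vertices. For block models and logistic factor models the rate is polynomial (Theorem~\ref{thm:known}).
\item If the degrees in each part are within a constant factor, the learner need not know them (Theorem~\ref{thm:unknown}). If they are both unknown and unrestricted, learning is impossible. It is also impossible at bounded degree, however many independent examples there are (Theorem~\ref{thm:degrees}).
\item On graphs and linear hypergraphs, a family of mechanisms allows uniform learning if and only if its profiles tend to zero uniformly. In that case one method works on all the networks above. Otherwise no method works on any sequence of networks, even if the networks are revealed (Theorem~\ref{thm:main}).
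\end{itemize}

Section~\ref{sec:problem} sets up the model, and Section~\ref{sec:pre} fixes the learning task and the tools. Section~\ref{sec:related} compares our results with earlier work. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:method} presents the method, a sampling inequality on which it rests, and the sample error bounds. Section~\ref{sec:conclusion} lists what remains open. Table~\ref{tbl} collects the main symbols.

\begin{table}[ht]
\centering
\begin{tabular}{|c|l|}
\hline
Notation & Meaning\\ \hline
$G=(V,E)$ & exposure network, with $n$ vertices and $m$ hyperedges\\ \hline
$W$, $p_0$, $A_e$ & selection probability, its lower bound, selection indicator\\ \hline
$\delta_W(R)$ & dependence profile\\ \hline
$w_e$, $\alpha_v$ & hyperedge weights and their sums at vertices\\ \hline
$\sigma,\tau,\beta$, $D$ & parameters of the weights, effective degree\\ \hline
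$\cE(f)$, $\cE_\cH(f)$ & expected risk, sample error\\ \hline
$a$, $\mu(a)$, $P$ & atom, its means, price\\ \hline
\end{tabular}
\caption{Notations}\label{tbl}
\end{table}

\section{Problem Statement}\label{sec:problem}

\subsection{The network}
Let $k\ge2$. The exposure network $G=(V,E)$ has parts $V^{(1)},\dots,V^{(k)}$ of sizes $n_1,\dots,n_k$, and $E\subseteq V^{(1)}\times\dots\times V^{(k)}$. We write $n=|V|$, $m=|E|\ge1$, and $e^{(i)}$ for the vertex of $e$ in $V^{(i)}$. We call $G$ \emph{linear} if two hyperedges share at most one vertex. Every bipartite graph is linear. We call $G$ \emph{$K$-balanced} if any two degrees in the same part are within a factor $K$.

For a probability vector $w$ on $E$, put $\alpha_v=\sum_{e\ni v}w_e$ and, for $u\neq v$, $w_{uv}=\sum_{e\ni u,v}w_e$. Define
\[
\sigma^2=\sum_v\alpha_v^2,\qquad \tau^2=\sum_{\{u,v\}}w_{uv}^2,\qquad
\beta^2=n\big(\sigma^{2(k-2)}\tau^2\big)^{1/(k-1)}.
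\]
For each part $V^{(j)}$ not containing $u$ we have $\alpha_u=\sum_{v\in V^{(j)}}w_{uv}$. Expanding squares and using Cauchy--Schwarz gives
\begin{equation}\label{eq:params}
\sum_e w_e^2\le\tau^2\le k\sigma^2,\qquad \sigma^2\le 2n\tau^2\le 2k\beta^2 .
\end{equation}

\begin{definition}
The \emph{effective degree} of $G$ is $D=\beta^{-2}$, computed with $w_e=1/m$.
\end{definition}

For $k=2$ we have $D=m/n$. For a $\Delta$-regular linear hypergraph, $D\ge\Delta^{1/(k-1)}/k^3$ and $\sigma^2=k/\mathsf s$, where $\mathsf s=n/k$ is the fractional matching number used in \cite{wrg13}.

\subsection{Features}
The vertices receive independent features, with $x_v\sim\rho_i$ on a compact metric space $\mathcal X^{(i)}$ for $v\in V^{(i)}$. We put $\mathcal X=\prod_i\mathcal X^{(i)}$ and $\bx_e=(x_{e^{(1)}},\dots,x_{e^{(k)}})$. Norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of functions on $\mathcal X$ refer to $\prod_i\rho_i$. Part of each feature may be hidden from the learner. Our upper bounds allow this, and our lower bounds hold even when nothing is hidden.

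\subsection{Examples}
Each $e\in E$ has a label $y_e\in[0,1]$ and an indicator $A_e\in\{0,1\}$. Given the features, all these variables are independent, $y_e\sim\rho(\cdot\mid\bx_e)$, and
\[
\Pr(A_e=1\mid\text{features})=W(\bx_e),\qquad W:\mathcal X\to[p_0,1],\quad p_0>0 .
\]
The learner sees the parts $V^{(i)}$, the visible features, and the \emph{selected} hyperedges ($A_e=1$) with their labels. It does not see the other hyperedges of $G$. The measurable function $W$ and all the distributions are unknown. The case $W=1$ is the setting of \cite{wrg13}.

\subsection{A measure of dependence}
For a finite sum $g(\bx)=\sum_j t_j\prod_i g_{ji}(x^{(i)})$ with measurable $g_{ji}:\mathcal X^{(i)}\to[-1,1]$, let $\|g\|_\otimes$ be the infimum of $\sum_j|t_j|$ over all such representations. This is the projective tensor norm. It satisfies $\|gg'\|_\otimes\le\|g\|_\otimes\|g'\|_\otimes$.

\begin{definition}
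The \emph{dependence profile} of $W$ is
\[
\delta_W(R)=\inf\{\|1/W-g\|_2:\ \|g\|_\otimes\le R\},\qquad R\ge1 .
\]
\end{definition}

Linear combinations of indicators of boxes are dense in $L^2$, so $\delta_W(R)\to0$ as $R\to\infty$ for every $W$. A constant $W$ has $\delta_W(1/p_0)=0$. A block model with $L$ types in each part has $\delta_W(L^k/p_0)=0$. A logistic factor model $W=1/(1+e^{-g})$ with $\|g\|_\otimes\le b$ has $\delta_W(1+e^b)=0$ by the exponential series, whatever the number of factors.

\section{Preliminaries}\label{sec:pre}

\subsection{Learning task}
The hypothesis space $\cH$ is a set of continuous functions $\mathcal X\to[0,1]$ that depend only on the visible features, and it is compact in the supremum norm. A learner returns an element of $\cH$. The expected risk and the sample error are
\[
\cE(f)=\E(f(\bx)-y)^2,\qquad \cE_\cH(f)=\cE(f)-\min_{f'\in\cH}\cE(f').
\]
Here $\bx\sim\prod_i\rho_i$ and $y\sim\rho(\cdot\mid\bx)$, with no selection. The covering number $\mathcal N(\cH,\epsilon)$ is the smallest size of an $\epsilon$-net of $\cH$ contained in $\cH$. Throughout, $C$ denotes a constant that depends only on $k$ and $p_0$ and may change between occurrences.

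\subsection{Standard inequalities}
Let $\zeta_j$ be independent uniform signs. See \cite{blm13} for the first four facts and \cite{an06} for the last.
\begin{itemize}
\item \emph{Symmetrization.} For independent bounded processes $Y_j(s)$,
$\E\sup_s\sum_j(Y_j(s)-\E Y_j(s))\le2\E\sup_s\sum_j\zeta_jY_j(s)$.
\item \emph{Contraction.} For bounded $\mathcal S\subset\mathbb R^d$,
$\E\sup_{s\in\mathcal S}\sum_j\zeta_j|s_j|\le\E\sup_{s\in\mathcal S}\sum_j\zeta_js_j$.
\item \emph{Massart's lemma.} For finite $\mathcal S\subset\mathbb R^d$,
$\E\max_{s\in\mathcal S}\sum_j\zeta_js_j\le(2\log|\mathcal S|\max_{s\in\mathcal S}\sum_js_j^2)^{1/2}$.
\item \emph{Bounded differences.} Let $Y_1,\dots,Y_N$ be functions of independent variables, each changing by at most $c_j$ when the $j$-th variable changes. Then $\E\max_i|Y_i-\E Y_i|\le(\log(2N)\sum_jc_j^2)^{1/2}$.
\item \emph{Grothendieck's inequality.} The maximum of $\sum_{u,v}c_{uv}\langle a_u,b_v\rangle$ over vectors of norm at most one is at most twice the maximum of $\sum_{u,v}c_{uv}a_ub_v$ over signs.
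\end{itemize}

\section{Related work}\label{sec:related}

\subsection{Networked examples}
Janson's inequality \cite{janson04} controls unweighted averages through the fractional chromatic number. Fractional matchings give better bounds \cite{wrg13,wgr17}, which were refined under a low-noise condition in \cite{wwlp18}. See \cite{za22} for a survey. These bounds compare a sample average with the mean of a single training example. Under selection that mean is no longer the risk we want.

\subsection{Entries missing not at random}
The closest result we know is due to Ma and Chen \cite{mc19}. They estimate the risk for an arbitrary bounded label matrix by inverse probability weighting. They assume that the logits of all $n_1n_2$ observation probabilities form a bounded matrix of small nuclear norm, so that in our terms $G$ is complete. Their error is $O(n_1^{-1/4}+n_2^{-1/4})$, which is better than ours on that network. Low-rank mechanisms are also used in \cite{mwc18,ydwu21}, and latent structure in both the mechanism and the outcomes is used in \cite{jmps23,aads24}. Agarwal et al.\ \cite{adss21} allow very general observation patterns, but need low-rank mean outcomes and fully observed submatrices. In our setting neither the observation probabilities $\mathbf 1_{e\in E}W(\bx_e)$ nor the labels need be close to low rank, and $G$ may have no short cycles.

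\subsection{Sources of the techniques}
Fitting by bounded rank-one terms goes back to the cut decomposition \cite{fk99}, and its semidefinite form to \cite{srj04}. Imputation is known to remove selection bias when the residuals are orthogonal to the inverse selection probability \cite{rrz94,kkgkr22}. That principle needs inputs drawn from the target distribution on which the fit is controlled. Here these would be the hyperedges of $G$, which we do not have. The concave price is what replaces them.

Theorem~\ref{thm:sampling} is related to subsampling theorems for constraint satisfaction and free games \cite{avkk03,bhhs11,aim14,bccfm26}. Those concern random induced subinstances, whereas we place random features on a prescribed hypergraph. Its proof borrows the random restriction of Katz and Trevisan \cite{kt00}. The entropy argument for balancing is as in \cite{awr17}. The lower bounds use the weak regularity and counting lemmas \cite{fk99,lovasz12}, moment matching, and the second moment method for block models \cite{mns15}.

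\section{Obstacles to learning}\label{sec:lower}
In this section all features are uniform on $[0,1]$, labels lie in $\{0,1\}$, and $\cH$ consists of the constants $0$ and $1$. A \emph{model} is a pair $(W,\rho(\cdot\mid\cdot))$. Its \emph{gap} is $|2\Pr(y=1)-1|$, the sample error of the worse hypothesis. Its \emph{mirror image} is obtained by exchanging the two labels. A \emph{rearrangement} composes each coordinate with a measure-preserving map of $[0,1]$. Rearranging preserves the gap and does not increase the profile.

\begin{lemma}\label{lem:two}
Suppose that, with the features withheld, the observations under a model of positive gap and under its mirror image are at total variation distance less than $d$. Then there is a distribution on rearrangements of the two models under which every learner, even one that sees the features, returns the worse hypothesis with probability at least $(1-d)/2$. This also holds if $G$ is random and independent of the features.
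\end{lemma}
\begin{proof}
Choose one of the two models by a fair coin. Rearrange coordinate $i$ by $x\mapsto Lx+u_{i,\lfloor Lx\rfloor}\bmod1$, where $L$ is an integer and the $u_{ij}$ are independent and uniform. With probability tending to one as $L\to\infty$, the numbers $\lfloor Lx_v\rfloor$ are distinct. Given any such features, their images are independent and uniform. So on this event the features are independent of the coin and of the labeled network. Now apply the total variation bound for testing two hypotheses.
\end{proof}

With $d=1/2$, some rearranged model forces an expected sample error of at least a quarter of the gap.

\subsection{The mechanism}

\begin{theorem}\label{thm:mechanism}
Let $\cW$ be a family of functions $[0,1]^k\to[p_0,1]$ that is closed under rearrangement, and let $\delta_*=\lim_{R\to\infty}\sup_{W\in\cW}\delta_W(R)$. On every linear $G$, every learner has expected sample error at least $p_0^3\delta_*^2/16$ for some model with $W\in\cW$, even if it knows $G$.
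\end{theorem}
\begin{proof}
Assume $\delta_*>0$ and put $\xi=3^{-m-1}/m$. For every $W$ there are partitions of the coordinates into at most $L=2^{\lceil1/\xi^2\rceil}$ sets each, such that the conditional expectation $\bar W$ on the product partition satisfies
\begin{equation}\label{eq:regular}
\Big|\E\Big[(W-\bar W)\prod_i b_i(x^{(i)})\Big]\Big|\le\xi\qquad\text{for all measurable }b_i:[0,1]\to[0,1].
\end{equation}
Indeed, by multilinearity it suffices to consider indicators, and refining by a violating box increases $\E\bar W^2$ by more than $\xi^2$. Since $\|1/\bar W\|_\otimes\le L^k/p_0$, some $W\in\cW$ has $\|1/W-1/\bar W\|_2\ge\delta_*/2$. For this $W$, set
\[
\rho(1\mid\bx)=\frac12+\frac{p_0(\bar W-W)}{2W}\in[0,1].
\]
As $\E[(\bar W-W)/\bar W]=0$, the gap is
\[
p_0\E\frac{\bar W-W}{W}=p_0\E\Big[W\bar W\Big(\frac1W-\frac1{\bar W}\Big)^2\Big]\ge\frac{p_0^3\delta_*^2}{4}.
\]

Each hyperedge has three possible outcomes: unselected, selected with label $0$, or selected with label $1$. The conditional probability of an outcome differs between the model and its mirror image by $0$ or $\pm p_0(\bar W-W)$. The probability of a list of $m$ outcomes is the expectation of a product of $m$ such conditional probabilities. Exchange the factors one at a time. When exchanging the factor of $e$, condition on the features outside $e$. Since $G$ is linear, the other factors form a product as in \eqref{eq:regular}, so the exchange costs at most $\xi$. The total variation distance is thus at most $3^mm\xi=1/3$, and Lemma~\ref{lem:two} applies.
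\end{proof}

\subsection{The network}
Even for very simple mechanisms, we need large degrees and some information about them.

\begin{theorem}\label{thm:degrees}
Consider the worst-case expected sample error over models with $W\ge1/4$ and $\delta_W(4)=0$.
\begin{enumerate}
\item[(i)] If all degrees in $V^{(1)}$ are at most $\Delta$, it is at least $6^{-\Delta}/4$, even if the learner knows $G$.
\item[(ii)] For every $\Delta\ge2$ there are arbitrarily large $\Delta$-regular bipartite graphs on which it is at least $1/(12\Delta)$, even if the learner knows $G$.
\item[(iii)] For every $D_0$ and every learner that sees only the data, it is at least $1/20$ on some bipartite graph with $D\ge D_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $q_j=(3+\cos(j\pi/\Delta))/4$ for $0\le j\le\Delta$. Let $c_j$ be the Lagrange coefficients for which $\sum_jc_jh(q_j)=h(0)$ for all polynomials $h$ of degree at most $\Delta$. They sum to one and alternate in sign. Taking $h(q)=T_\Delta(4q-3)$, with $T_\Delta$ the Chebyshev polynomial, gives $\sum_j|c_j|=T_\Delta(3)\le6^\Delta$.

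A vertex of $V^{(1)}$ has type $j$ with probability proportional to $|c_j|$. Its hyperedges then have $W=q_j$ and label $\mathbf 1_{c_j>0}$. The gap is at least $6^{-\Delta}$. For $1\le l\le d\le\Delta$ we have $\sum_jc_jq_j^l(1-q_j)^{d-l}=0$. So each nonempty pattern of selected hyperedges at a vertex is equally likely to occur with either label. The vertices of $V^{(1)}$ behave independently, so the distance in Lemma~\ref{lem:two} is zero.

(ii) Replace each vertex of $K_{\Delta,\Delta}$ by $L$ copies and each edge by an independent uniform perfect matching. Consider a closed walk in $K_{\Delta,\Delta}$ that can lift to a cycle. If it visits $v$ exactly $l_v$ times and uses $e$ exactly $l_e$ times, then $l_e\le l_v$ for $v\in e$, and $\sum_{e\ni v}l_e=2l_v$. The expected number of its lifts to a cycle is at most $\prod_v(L)_{l_v}/\prod_e(L)_{l_e}$, where $(L)_l$ is the falling factorial. This ratio is at most one, because $l^{-1}\log(L)_l$ is nonincreasing. Thus the expected number of $l$-cycles is at most $\Delta^l$, and some such graph $G$ satisfies
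\[
\sum_{\text{cycles }Z}(2\Delta)^{-|Z|}\le2^{-4}+2^{-6}+\dots=1/12.
\]

Give the vertices uniform signs $s_v$. Put $\gamma^2=1/(12\Delta)$, $W=\frac12+\gamma s_us_v$ and $\rho(0\mid\bx)=1/(4W)$. Then $\|1/W\|_\otimes\le1/(\frac12-\gamma)\le4$, and the gap is $4\gamma^2/(1-4\gamma^2)\ge1/(3\Delta)$. Compare the model with independent outcomes that are unselected, $0$ and $1$ with probabilities $\frac12,\frac14,\frac14$. With $s'$ an independent copy of $s$, the $\chi^2$-divergence satisfies
\[
1+\chi^2=\E\prod_{uv\in E}(1+6\gamma^2s_us'_us_vs'_v)\le\prod_{\text{cycles }Z}\big(1+(2\Delta)^{-|Z|}\big)\le e^{1/12}.
\]
The first inequality holds because only subgraphs with even degrees contribute, and these are edge-disjoint unions of cycles. The same bound holds for the mirror image. So their distance is at most $(e^{1/12}-1)^{1/2}<1/2$, and Lemma~\ref{lem:two} applies.

(iii) Let $1/2<\gamma<1$. Take the points $q$ of a Poisson process on $(0,1]$ with intensity $q^{-1-\gamma}dq/20$. Join each point to each of $n_2$ vertices independently with probability $q$. Let $V^{(1)}$ consist of the non-isolated points, in random order. Then $\E n_1=O(n_2^\gamma)$, so $D=m/n$ tends in probability to $\sum q$ as $n_2\to\infty$. This sum has mean $1/(20(1-\gamma))$ and variance at most $1/20$. We can therefore choose $\gamma$ and then $n_2$ so that $\Pr(D<D_0)\le0.05$.

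A vertex of $V^{(1)}$ has type $1$ with probability $p=2^\gamma/(1+2^\gamma)$ and type $0$ otherwise. Its edges have its type as label, with $W=1/2$ for type $1$ and $W=1$ for type $0$. The gap exceeds $0.17$. Since $p2^{-\gamma}=1-p$, the rates $Wq$ of the two types have the same intensity on $(0,1/2]$. The remaining intensity has mass at most $1/40$.

The numbers of vertices with a given label and a given nonempty set of selected neighbors are independent Poisson variables. They are also independent of the number of vertices of $V^{(1)}$ with no selected edge. Hence the model and its mirror image are at distance at most $1/20$. By Lemma~\ref{lem:two}, with probability at least $0.42$ the learner errs and $D\ge D_0$. Since $0.42\cdot0.17>1/20$, the claim follows by conditioning on $G$ and the model.
\end{proof}

\section{A fitting method with concave prices}\label{sec:method}

\subsection{Priced fits}
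Let $B=[-1,1]$ and $[b_1,\dots,b_k]=b_1\cdots b_k$. When $k=2$ we also allow a \emph{vector version}, in which $B$ is the unit ball of $\mathbb R^n$ and $[b_1,b_2]=\langle b_1,b_2\rangle$. Everything below holds for both versions.

An \emph{atom} is a family $a\in B^V$. Its value on a hyperedge is $a_e=[a_{e^{(1)}},\dots,a_{e^{(k)}}]$. Given vertex weights $\alpha$, its means are $\mu_i(a)=\sum_{v\in V^{(i)}}\alpha_va_v$. Its \emph{price} is $P(\mu(a))$, where
\[
P(\mu)=1+k\sum_{i=1}^k(1-|\mu_i|^2)\in[1,1+k^2].
\]
The property of the price that we need is that
\begin{equation}\label{eq:concave}
P(\mu)+[\mu]\ \text{ and }\ P(\mu)-[\mu]\ \text{ are both concave on }B^k .
\end{equation}
Indeed, in a direction $h$ the second derivative of $P$ is $-2k\sum_i|h_i|^2$, and that of $[\mu]$ has absolute value at most $\sum_{i\ne j}|h_i||h_j|\le(k-1)\sum_i|h_i|^2$.

A \emph{fit} $M$ is a finite list of atoms $a^j$ with coefficients $t_j\ge0$. We put
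\[
M_e=\sum_jt_ja^j_e,\qquad |M|=\sum_jt_j,\qquad P(M)=\sum_jt_jP(\mu(a^j)),\qquad \vol(M)=\sum_jt_j[\mu(a^j)].
\]
Thus $|M_e|\le|M|\le P(M)$, and $\vol(M)$ is the $\alpha$-weighted average of the fit over all $k$-tuples of vertices.

The method takes weights $\omega_e\ge0$, supported on the selected hyperedges and of total at most one, and weights $\hat\alpha_v\ge0$ of total at most one in each part. Write $\hat P$ and $\widehat\vol$ for $P$ and $\vol$ computed with $\hat\alpha$. For a hypothesis $f$ with losses $F_e=(f(\bx_e)-y_e)^2$, define
\begin{equation}\label{eq:fit}
\hat M\in\arg\min_M\ \frac12\sum_e\omega_e(F_e-M_e)^2+\lambda\hat P(M),\qquad \hat\cE(f)=\widehat\vol(\hat M).
\end{equation}
A minimizer exists by compactness and Carath\'eodory's theorem, and any minimizer may be used.

In the vector version, \eqref{eq:fit} is a convex quadratic program over the semidefinite cone. A fit amounts to a number $t$ and a matrix $X\succeq0$ indexed by $V$ with $X_{vv}\le t$. If $\hat\alpha_1,\hat\alpha_2$ are the restrictions of $\hat\alpha$ to the two parts, extended by zero, then
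\[
M_{uv}=X_{uv},\qquad \hat P(M)=5t-2\hat\alpha_1^{\mathrm T}X\hat\alpha_1-2\hat\alpha_2^{\mathrm T}X\hat\alpha_2,\qquad \widehat\vol(M)=\hat\alpha_1^{\mathrm T}X\hat\alpha_2 .
\]

\subsection{A sampling inequality}\label{subsec:sampling}
An atom may depend on the whole network and on all the data. We show that, for a suitable payoff, it does little better than a \emph{rule}, by which we mean a tuple $b$ of measurable maps $b_i:\mathcal X^{(i)}\to B$. For a rule we write $b(\bx)=[b_1(x^{(1)}),\dots,b_k(x^{(k)})]$ and $\mu(b)=(\E b_1,\dots,\E b_k)$. Note that $\E b(\bx)=[\mu(b)]$.

\begin{theorem}\label{thm:sampling}
Let $w$ be a fixed probability vector on $E$ with vertex sums $\alpha$. Let $z_e=z(\bx_e,y_e,A_e)$ for a bounded function $z$, and put $\bar z(\bx)=\E[z_e\mid\bx_e=\bx]$ and $\|z\|_2^2=\E z_e^2$. Let $\varphi:B^k\to\mathbb R$ be convex and differentiable, with gradient of norm at most $\Lambda>0$ in each argument. Define
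\[
U=\sup_{\text{atoms }a}\Big\{\sum_ew_ez_ea_e+\varphi(\mu(a))\Big\},\qquad
U^*=\sup_{\text{rules }b}\big\{\E[\bar z(\bx)b(\bx)]+\varphi(\mu(b))\big\}.
\]
Then $\E U\le U^*+C(\|z\|_2+\Lambda)\beta$.
\end{theorem}

We first prove a lemma in which random signs are attached to the vertices of one part. For $u\in e$, let $a_{e\setminus u}$ be the product of the $a_v$ over $v\in e\setminus\{u\}$. In the vector version it is the vector at the other end of $e$.

\begin{lemma}\label{lem:signs}
For every $i$,
\[
\E\sup_{a\in[-1,1]^V}\sum_{u\in V^{(i)}}\zeta_u\sum_{e\ni u}w_e\bar z(\bx_e)a_{e\setminus u}\le C\|z\|_2\beta .
\]
\end{lemma}
\begin{proof}
Define $q$ by $q^{k-1}=\tau^2/(k\sigma^2)$, so that $q\le1$ by \eqref{eq:params}. Put each vertex outside $V^{(i)}$ in a set $V'$ independently with probability $q$. Let $I_e=q^{1-k}$ if $e\setminus\{e^{(i)}\}\subseteq V'$, and $I_e=0$ otherwise. Since $\E I_e=1$, replacing $w_e$ by $w_eI_e$ can only increase the expected supremum.

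After this replacement the sum is multilinear in $(a_v)_{v\in V'}$, so the supremum is attained at one of $2^{|V'|}$ sign vectors. Massart's lemma and Cauchy--Schwarz bound its expectation by
\[
\sqrt{2qn}\;\Big(\sum_{u\in V^{(i)}}\E\Big(\sum_{e\ni u}w_eI_e|\bar z(\bx_e)|\Big)^2\Big)^{1/2}.
\]
We have $\E|\bar z(\bx_e)\bar z(\bx_{e'})|\le\|z\|_2^2$. Also $\E I_eI_{e'}=1$ if $e$ and $e'$ meet only in $u$, and $\E I_eI_{e'}\le q^{1-k}$ always. So the sum over $u$ is at most $\|z\|_2^2(\sigma^2+q^{1-k}\tau^2)=(k+1)\|z\|_2^2\sigma^2$. Finally, $qn\sigma^2\le\beta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
Given the features, the $z_e$ are independent. Symmetrization, Massart's lemma over $2^n$ sign vectors, and \eqref{eq:params} give
\[
\E\sup_a\sum_ew_e(z_e-\bar z(\bx_e))a_e\le C\|z\|_2\Big(n\sum_ew_e^2\Big)^{1/2}\le C\|z\|_2\beta .
\]
In the vector version we apply Grothendieck's inequality before Massart's lemma. So we may replace $z_e$ by $\bar z(\bx_e)$.

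The function $\varphi$ is the supremum of its tangent maps $\ell(\mu)=\ell_0+\sum_i\langle\ell_i,\mu_i\rangle$, and these have $|\ell_i|\le\Lambda$ for $i\ge1$. Because $\alpha$ consists of the vertex sums of $w$, the payoff with $\ell$ in place of $\varphi$ equals
\[
\Psi=\sum_ew_e\Big(\bar z(\bx_e)a_e+\ell_0+\sum_{i=1}^k\langle\ell_i,a_{e^{(i)}}\rangle\Big).
\]
We integrate out the parts one at a time. Let $\E_{\le i}$ denote expectation over the features of the first $i$ parts. Let $U_i$ be the supremum of $\E_{\le i}\Psi$ over the following choices: a tangent map $\ell$, a measurable $B$-valued function $a_v=b_v(x_v)$ for each vertex in the first $i$ parts, and a point $a_v\in B$ for each other vertex. By separability of $L^2$, these suprema may be taken over countable sets. We have $U_0=U$. We also have $U_k\le U^*$, since the functions at the vertices of any one hyperedge form a rule.

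It remains to bound $\E U_{i-1}-\E U_i$. Condition on the features of the parts after the $i$-th. Let $s$ collect $\ell$ and the choices outside $V^{(i)}$. Then
\[
\E_{\le i-1}\Psi=c(s)+\sum_{u\in V^{(i)}}\langle h_u(s,x_u),a_u\rangle,\qquad
h_u(s,x_u)=\alpha_u\ell_i+\E_{\le i-1}\sum_{e\ni u}w_e\bar z(\bx_e)a_{e\setminus u},
\]
where $c(s)$ does not depend on the features of $V^{(i)}$. Optimizing at each $u$ gives
\[
U_{i-1}=\sup_s\Big\{c(s)+\sum_u|h_u(s,x_u)|\Big\},\qquad
U_i=\sup_s\Big\{c(s)+\sum_u\E_{x_u}|h_u(s,x_u)|\Big\}.
\]
The $x_u$ are independent, so symmetrization yields
\begin{equation}\label{eq:hybrid}
\E U_{i-1}-\E U_i\le2\E\sup_s\sum_u\zeta_u|h_u(s,x_u)|.
\end{equation}

In the scalar version, contraction removes the absolute values. The terms $\alpha_u\ell_i$ contribute at most $\Lambda\sigma$ to the expected supremum. For the other terms we move the supremum inside $\E_{\le i-1}$ and apply Lemma~\ref{lem:signs}. So \eqref{eq:hybrid} is at most $C(\|z\|_2+\Lambda)\beta$.

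In the vector version, $h_u$ is linear in $s=(\ell_i,(a_v)_{v\notin V^{(i)}})$. Use the same formula for real-valued $s$ of any size, and put
\[
\|s\|^2=\frac{\ell_i^2}{\Lambda^2}+\frac1n\sum_{v\notin V^{(i)}}\E_{\le i-1}a_v^2,\qquad
\Xi=\sup_{\|s\|\le1}\sum_u\zeta_u|h_u(s,x_u)|\ge0 .
\]
Contraction and Cauchy--Schwarz give $\E\Xi\le\Lambda\sigma+\sqrt n\,\tau\|z\|_2$. For a vector-valued choice $s$, let $s^\gamma$ be obtained by taking inner products with a standard Gaussian vector $\gamma\in\mathbb R^n$. Then $\E_\gamma\|s^\gamma\|^2\le2$, and by homogeneity
\[
\sum_u\zeta_u|h_u(s,x_u)|=\sqrt{\pi/2}\;\E_\gamma\sum_u\zeta_u|h_u(s^\gamma,x_u)|\le\sqrt\pi\;\Xi .
\]
So \eqref{eq:hybrid} has the same bound as before. Summing over $i$ finishes the proof.
\end{proof}

\subsection{An ERM approach with priced fits}\label{subsec:erm}
Fix an $\epsilon$-net $\cH_\epsilon\subseteq\cH$ of size $N=\mathcal N(\cH,\epsilon)$. Our learner returns
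\[
\hat f\in\arg\min_{f\in\cH_\epsilon}\hat\cE(f).
\]
The next lemma shows that $\hat\cE$ is accurate. When the degrees are known it will be used with $S=1$ and $\eta=0$. The general form is needed for unknown degrees.

\begin{lemma}\label{lem:uniform}
Let $w$ be a fixed probability vector on $E$. Let $S(\bx)=\prod_iS_i(x^{(i)})$ be a fixed product of positive functions with $p_0^{k+1}\le S\le p_0^{-k-1}$. Put $J_e=A_eS(\bx_e)$ and
\[
\eta=\sum_e|\omega_e-w_eJ_e|+\sum_v|\hat\alpha_v-\alpha_v| .
\]
Then for $0<\lambda\le1$ and $1\le R\le1/\lambda$,
\[
\E\max_{f\in\cH_\epsilon}|\hat\cE(f)-\cE(f)|\le
C\Big(\delta_W(R)+\lambda R+\frac\beta{\lambda^2}+\frac{\sigma\sqrt{\log2N}+\E\eta}{\lambda^3}\Big).
\]
\end{lemma}
\begin{proof}
For numbers $(h_e)_{e\in E}$ write $I(h)=\sum_ew_eA_eh_e/W(\bx_e)$. The learner cannot compute $I$. For each $f$ we have
\begin{equation}\label{eq:split}
|\hat\cE(f)-\cE(f)|\le|\hat\cE(f)-I(\hat M)|+|I(F-\hat M)|+|I(F)-\cE(f)|.
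\end{equation}
Comparing $\hat M$ with the empty fit gives
\begin{equation}\label{eq:mass}
|\hat M|\le\frac1{2\lambda},\qquad \sum_e\omega_e(F_e-\hat M_e)^2\le1 .
\end{equation}

\emph{Step 1: a population fit.} Let $(\bx,F,J)$ be distributed as $(\bx_e,F_e,J_e)$. For finite lists of rules $b^j$ with coefficients $t_j\ge0$, put $M(\bx)=\sum_jt_jb^j(\bx)$ and $P(M)=\sum_jt_jP(\mu(b^j))$. Consider
\[
Q(M)=\tfrac12\E[J(F-M(\bx))^2]+\lambda P(M).
\]
Let $t=\min(1,\beta)$, and choose $M^*$ with $Q(M^*)\le\min\{Q(0),\,\inf Q+t^2\}$. Put $r=J(F-M^*(\bx))$. Since $Q(0)\le C$, we have
\[
|M^*|\le C/\lambda,\qquad |r|\le C/\lambda,\qquad \E r^2\le C,\qquad \E[JM^*(\bx)^2]\le C .
\]
Neither adding a rule $b$ with coefficient $t$ nor multiplying $M^*$ by $1-t$ can lower $Q$ by more than $t^2$. Expanding the square and dividing by $t$ gives
\begin{equation}\label{eq:kkt}
\E[r\,b(\bx)]-\lambda P(\mu(b))\le C\beta\ \text{ for every rule }b,\qquad
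\lambda P(M^*)-\E[rM^*(\bx)]\le C\beta .
\end{equation}

\emph{Step 2: transfer to the network.} Let $r_e=J_e(F_e-M^*(\bx_e))$ and
\[
U_\pm=\sup_a\Big\{\sum_ew_er_ea_e-\lambda P(\mu(a))\pm\lambda\big(I(a)-[\mu(a)]\big)\Big\}.
\]
Apply Theorem~\ref{thm:sampling} with $z_e=r_e\pm\lambda A_e/W(\bx_e)$ and $\varphi(\mu)=-\lambda(P(\mu)\pm[\mu])$. This $\varphi$ is convex by \eqref{eq:concave}, and we may take $\Lambda=2k+1$. For a rule the two terms with the sign $\pm$ cancel, because $\E[A_e/W(\bx_e)\mid\bx_e]=1$ and $\E b(\bx)=[\mu(b)]$. Hence $U^*\le C\beta$ by \eqref{eq:kkt}, and $\E U_\pm\le C\beta$.

Evaluating the rules of $M^*$ at the sampled features gives a fit $M^\circ$ with $M^\circ_e=M^*(\bx_e)$. Put
\[
Y=\lambda P(M^\circ)-\sum_ew_er_eM^\circ_e .
\]
The price is concave, so $\E P(M^\circ)\le P(M^*)$. Thus $\E Y\le C\beta$ by \eqref{eq:kkt}.

Generate each pair $(y_e,A_e)$ from $\bx_e$ and an independent seed. Changing $x_v$ changes $I(F)$, $U_\pm$ and $Y$ by at most $C\alpha_v$, $C\alpha_v/\lambda$ and $C\alpha_v/\lambda^2$, respectively. Changing the seed of $e$ has the same bounds with $w_e$ in place of $\alpha_v$. Also $\E I(F)=\cE(f)$. Put $\bar U=\max(0,U_+,U_-)$, $\bar Y=\max(0,Y)$ and $\kappa=\sigma\sqrt{\log2N}$. Bounded differences and \eqref{eq:params} give
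\begin{equation}\label{eq:max}
\E\max_f|I(F)-\cE(f)|\le C\kappa,\quad
\E\max_f\bar U\le C\Big(\beta+\frac\kappa\lambda\Big),\quad
\E\max_f\bar Y\le C\Big(\beta+\frac\kappa{\lambda^2}\Big).
\end{equation}

\emph{Step 3: the first term of \eqref{eq:split}.} The objective in \eqref{eq:fit} is no larger at $\hat M$ than at $M^\circ$. By convexity of the square,
\[
\lambda\hat P(\hat M)-\sum_e\omega_e(F_e-M^\circ_e)\hat M_e\le
\lambda\hat P(M^\circ)-\sum_e\omega_e(F_e-M^\circ_e)M^\circ_e .
\]
Both fits have mass at most $C/\lambda$. So replacing $\omega_e$ by $w_eJ_e$ and $\hat\alpha$ by $\alpha$ yields
\begin{equation}\label{eq:slack}
\lambda P(\hat M)-\sum_ew_er_e\hat M_e\le\bar Y+C\eta/\lambda^2 .
\end{equation}
By the definition of $U_\pm$, every atom satisfies
\[
\lambda\big|I(a)-[\mu(a)]\big|\le\bar U+\lambda P(\mu(a))-\sum_ew_er_ea_e .
\]
Sum this over the atoms of $\hat M$ with their coefficients, and use \eqref{eq:mass} and \eqref{eq:slack}. Since $|\hat\cE(f)-\vol(\hat M)|\le C\eta/\lambda$, we obtain
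\begin{equation}\label{eq:first}
|\hat\cE(f)-I(\hat M)|\le\frac{\bar U}{2\lambda^2}+\frac{\bar Y}{\lambda}+\frac{C\eta}{\lambda^3}.
\end{equation}

\emph{Step 4: the second term of \eqref{eq:split}.} Adding a small multiple of an atom to $\hat M$ cannot lower the objective, and the sign of an atom can be reversed. Hence $|\sum_e\omega_e(F_e-\hat M_e)a_e|\le(1+k^2)\lambda$ for every atom. This includes scalar atoms in the vector version, by placing them on one axis. Let $\|g\|_\otimes\le R$. As $S$ is a product, $\|g/S\|_\otimes\le CR$, and therefore
\[
\Big|\sum_e\omega_e(F_e-\hat M_e)\frac{g}{S}(\bx_e)\Big|\le C\lambda R .
\]
The quantity $I(F-\hat M)$ is within $C\eta/\lambda$ of $\sum_e\omega_e(F_e-\hat M_e)/(WS)(\bx_e)$. So Cauchy--Schwarz and \eqref{eq:mass} give
\begin{align}
|I(F-\hat M)|&\le C\lambda R+C\eta/\lambda+C\Big(\sum_e\omega_e(1/W-g)^2(\bx_e)\Big)^{1/2}\notag\\
&\le C\lambda R+C\eta/\lambda+CR\sqrt\eta+C\Big(\sum_ew_e(1/W-g)^2(\bx_e)\Big)^{1/2}.\label{eq:second}
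\end{align}
The right side does not depend on $f$. We have $R\sqrt\eta\le\lambda R+\eta/\lambda^2$, and the last term has expectation at most $C\|1/W-g\|_2$. Insert \eqref{eq:max}, \eqref{eq:first} and \eqref{eq:second} into \eqref{eq:split}, and take the infimum over $g$.
\end{proof}

\begin{theorem}\label{thm:known}
Let $G$ be any $k$-partite hypergraph whose degrees are known to the learner. Take $\omega_e=A_e/m$, $\hat\alpha_v=\deg_G(v)/m$ and $0<\lambda\le1$. Then for every $W\ge p_0$, all feature and label distributions, and all $R\ge1$,
\[
\E\,\cE_\cH(\hat f)\le2\epsilon+C\Big(\delta_W(R)+\lambda R+\frac1{\lambda^2\sqrt D}+\frac{\sigma\sqrt{\log2N}}{\lambda^3}\Big),
\]
where $\sigma^2=\sum_v\deg_G(v)^2/m^2\le2k/D$.
\end{theorem}
\begin{proof}
The risk is $2$-Lipschitz in the supremum norm, so $\cE_\cH(\hat f)\le2\epsilon+2\max_{f\in\cH_\epsilon}|\hat\cE(f)-\cE(f)|$. If $\lambda R>1$ the claim is trivial. Otherwise apply Lemma~\ref{lem:uniform} with $w_e=1/m$, $S=1$ and $\eta=0$.
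\end{proof}

When $D\ge\log2N$, the choice $\lambda=(\log(2N)/D)^{1/8}$ does not involve $W$, and it gives
\[
\E\,\cE_\cH(\hat f)\le2\epsilon+C\inf_{R\ge1}\Big\{\delta_W(R)+R\Big(\frac{\log2N}{D}\Big)^{1/8}\Big\}.
\]
Letting $\epsilon\to0$ slowly, the learner is consistent for every $W$ as $D\to\infty$. If $\delta_W(R)=0$ and $D\ge1$, the choice $\lambda=D^{-1/6}$ gives $2\epsilon+CRD^{-1/6}+C\sigma\sqrt{D\log2N}$. The last term vanishes on large networks of bounded degree. Together with Theorem~\ref{thm:degrees}(ii), this places the worst-case error on large $\Delta$-regular graphs between the orders $\Delta^{-1}$ and $\Delta^{-1/6}$.

\subsection{Unknown degrees}
Observed degrees cannot simply replace the true ones, because they depend on the features. We use Sinkhorn balancing instead. Start with equal weights on the selected hyperedges and visit the parts cyclically. At a visit to $V^{(i)}$, rescale the weights at each $v\in V^{(i)}$ so that they sum to $1/n_i$, skipping vertices with no selected hyperedge. Stop after a number of visits drawn uniformly from $\{1,\dots,T\}$. Let $\omega$ be the resulting weights and $\hat\alpha$ their vertex sums.

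\begin{theorem}\label{thm:unknown}
Let $G$ be $K$-balanced. With these weights, which are computed from the data alone, for all $0<\lambda\le1$ and $R\ge1$,
\[
\E\,\cE_\cH(\hat f)\le2\epsilon+C\Big(\delta_W(R)+\lambda R+\frac1{\lambda^3\sqrt T}\Big)+\frac{C'}{\lambda^3}\sqrt{\frac{\log2N}{D}},
\]
where $C'$ depends only on $k$, $p_0$, $K$ and $T$.
\end{theorem}
\begin{proof}
Balancing the data is close to balancing $G$ and $W$ separately, and only the second of these has to converge. Let step $t$ visit part $i$. Starting from $w^0_e=1/m$ and $W^0=W$, define
\[
w^t_e=\frac{w^{t-1}_e}{n_i\,\alpha^{t-1}_{e^{(i)}}},\qquad W^t=\frac{W^{t-1}}{W^{t-1}_i}.
\]
Here $\alpha^t$ denotes the vertex sums of $w^t$, and $W^t_j=\E[W^t\mid x^{(j)}]$. Each $w^t$ is a fixed probability vector.

We have $W^t=WS^t$ for a product function $S^t$. Each factor is either $1$ or of the form $1/\E[W\prod_{j\ne i}S_j\mid x^{(i)}]$, so its values are within a factor $1/p_0$ of each other. Since $\E W^t=1$ for $t\ge1$, it follows that $p_0^{k}\le S^t\le p_0^{-k-1}$.

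If all numbers $n_j\alpha_v^{t-1}$, $v\in V^{(j)}$, lie in $[1/L,L]$, then so do the ratios $w^t_e/w^{t-1}_e$, and the numbers $n_j\alpha^t_v$ lie in $[L^{-2},L^2]$. Initially $L=K$. So for $t\le T$ we have $w^t\le C'w^0$, and the parameters $\sigma$, $\beta$ and $\sqrt n\,\tau$ of $w^t$ are at most $C'/\sqrt D$.

Put $\nu^t_e=w^t_eA_eS^t(\bx_e)$, and use a subscript $v$ for sums at a vertex. Given $x_v$, the terms of two hyperedges that meet only in $v$ are independent. So for $v\in V^{(j)}$, the sum $\nu^t_v$ has conditional mean $\alpha^t_vW^t_j(x_v)$ and conditional variance at most $C\sum_{u\ne v}(w^t_{uv})^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:marginals}
\sum_j\sum_{v\in V^{(j)}}\E\big|\nu^t_v-\alpha^t_vW^t_j(x_v)\big|\le C'/\sqrt D .
\end{equation}

Let $\omega^t$ be the learner's weights after $t$ steps. The first step removes the initial scale, so we may take $\omega^0=\nu^0$. For $e\ni v\in V^{(i)}$ we have $\nu^t_e=\nu^{t-1}_e/d_v$, where $d_v=n_i\alpha^{t-1}_vW^{t-1}_i(x_v)\ge1/C'$. Put $\omega'_e=\omega^{t-1}_e/d_v$. Then $\omega^t$ is also the result of rescaling $\omega'$ at the vertices of $V^{(i)}$, so $\|\omega^t-\omega'\|_1\le\sum_{v\in V^{(i)}}|\omega'_v-1/n_i|$. It follows that
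\[
\|\omega^t-\nu^t\|_1\le2\|\omega'-\nu^t\|_1+\sum_{v\in V^{(i)}}|\nu^t_v-1/n_i|,\qquad
\|\omega'-\nu^t\|_1\le C'\|\omega^{t-1}-\nu^{t-1}\|_1 .
\]
On $V^{(i)}$ we have $\alpha^t_vW^t_i=1/n_i$. So \eqref{eq:marginals} and induction give $\E\|\omega^t-\nu^t\|_1\le C'/\sqrt D$. Using \eqref{eq:marginals} once more, the quantity $\eta$ of Lemma~\ref{lem:uniform} for $w=w^t$ and $S=S^t$ satisfies
\[
\E\eta\le C'/\sqrt D+\sum_j\|W^t_j-1\|_1 .
\]

For $t\ge2$, Pinsker's inequality gives
\[
\E\log W^t-\E\log W^{t-1}=-\E\log W^{t-1}_i\ge\tfrac12\|W^{t-1}_i-1\|_1^2=\tfrac12\|W^t-W^{t-1}\|_1^2 .
\]
As $W^1\ge p_0$ and $\E\log W^t\le0$, we get $\sum_{t\ge2}\|W^t-W^{t-1}\|_1^2\le2\log(1/p_0)$. Every part is visited within $k$ steps, so $\|W^t_j-1\|_1\le\sum_{l=1}^k\|W^{t+l}-W^{t+l-1}\|_1$. The average of this over $1\le t\le T$ is at most $C/\sqrt T$. Apply Lemma~\ref{lem:uniform} for each $t$, average over $t$, and conclude as in Theorem~\ref{thm:known}.
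\end{proof}

\subsection{The learnable mechanisms}
Let the features be uniform on $[0,1]$ and visible. Call a family $\cW$ \emph{learnable} on a sequence of exposure networks if, for every $\cH$ as in Section~\ref{sec:pre}, some sequence of learners has expected sample error tending to zero, uniformly over $W\in\cW$ and all label distributions. We assume that $\cW$ is closed under rearrangement. This means that the learner does not know how the features encode the traits that drive selection. We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $\cW$ be a nonempty family of functions $[0,1]^k\to[p_0,1]$ that is closed under rearrangement. The following are equivalent.
\begin{enumerate}
\item[(a)] $\sup_{W\in\cW}\delta_W(R)\to0$ as $R\to\infty$.
\item[(b)] $\cW$ is learnable on every sequence of $k$-partite hypergraphs with $D\to\infty$, by learners that know only the degrees.
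\item[(c)] For every $K$, $\cW$ is learnable on every sequence of $K$-balanced $k$-partite hypergraphs with $D\to\infty$, by learners that know neither the hyperedges nor the degrees.
\item[(d)] $\cW$ is learnable on some sequence of linear $k$-partite hypergraphs, by learners that know these hypergraphs.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (a) and fix a target accuracy. Choose $\epsilon$, $R$, $\lambda$ and $T$ in this order, so that the terms of Theorems~\ref{thm:known} and~\ref{thm:unknown} that do not involve the network are small for all $W\in\cW$. The other terms vanish as $D\to\infty$. Letting the target accuracy tend to zero slowly gives (b) and (c).

For a prime $p>k$, the hyperedges $(a+b,a+2b,\dots,a+kb)$ with $a,b\in\mathbb Z_p$ form a $p$-regular linear $k$-partite hypergraph. These have $D\to\infty$, so each of (b) and (c) implies (d). Theorem~\ref{thm:mechanism} shows that (d) implies (a).
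\end{proof}

\noindent{\bf Remark:} Without selection, the bound of \cite{wrg13} for $m$ examples is best when they form a matching. With selection, a matching leaves a constant error by Theorem~\ref{thm:degrees}(i). Shared vertices are what allows the learner to correct for traits it cannot see.

\section{Conclusions}\label{sec:conclusion}
We have shown that learning from networked examples remains possible when the features influence which hyperedges occur. The learner needs no model for the labels and no description of the exposure network beyond its degrees, and for balanced networks not even those. The dependence profile bounds the sample error on every network, and on linear networks it characterizes the learnable families of mechanisms. This answers the question of \cite{wrg13} for conditionally independent selection with probabilities bounded away from zero.

The characterization is exact, but our rates do not match: the exponent of the degree for graphs lies between $1/6$ and $1$. Our risk estimate is a semidefinite program for $k=2$, and we do not know an efficient version for $k\ge3$. Finally, Theorem~\ref{thm:mechanism} uses linearity, so hypergraphs in which many hyperedges share several vertices may allow a wider class of mechanisms.

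\end{document}
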